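\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SPD}{\mathsf{SPD}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\har}{\mathbin{!}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\title{Sharp Rates for Recursive Stein Means on the Hilbert Sphere\\ and on Symmetric Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning systems keep a running average of symmetric positive definite (SPD) matrices. The recursive Stein mean does this with one closed form update per sample. Chakraborty et al.\ studied it through a companion recursion on the Hilbert sphere, and stated that the variance tends to zero with a super linear rate of convergence. We determine the rates of both recursions. On the sphere, the worst-case variance after $k$ samples is exactly $\log(1+\tau^2/k)$, where $\tau^2$ is the mean squared tangent of the angle between a sample and the mean. On SPD matrices, under a moment and a non-degeneracy condition, the variance has exact order $1/k$, $(\log k)/k$ or $k^{-2\lambda}$, according as an explicit spectral gap $\lambda$ is above, at or below $1/2$. Thus neither rate is super linear, and the rate on the sphere does not transfer to matrices. Our matrix upper bounds hold at finite sample sizes in every Schatten $p$-norm with $2\le p<\infty$, with constants independent of the dimension. Finally, we show that two stacked Stein recursions are asymptotically efficient for every distribution, without moment assumptions or knowledge of $\lambda$.
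\end{abstract}

\section{Introduction}

Covariance descriptors, diffusion tensors and kernel matrices all take values in $\SPD(n)$, the set of $n\times n$ symmetric positive definite matrices. The usual summary of such data is the Fr\'echet mean (FM), which minimizes the expected squared distance to a sample. When the data arrive as a stream, recomputing the FM is expensive. A common substitute is the {\it recursive} (or inductive) mean, which replaces the current estimate by a weighted mean of that estimate and the new sample. Salehian et al.\ \cite{salehian} gave this update in closed form for the Stein metric. Chakraborty et al.\ \cite{source} built a recurrent network on it. To justify the update, they embedded $\SPD(n)$ isometrically in a Hilbert sphere and analyzed the recursion there. Their main theoretical result \cite[Proposition 3]{source}, for samples confined to a ball, says that {\bf (a)} the variance of the estimator tends to zero and {\bf (b)} the rate of convergence is super linear.

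Recursive means along {\it geodesics} are by now well understood. Sturm \cite{sturm} bounded their mean squared error by $\Var(X)/k$ under nonpositive curvature, and Brunel and Serres \cite{brunel} added concentration inequalities. Boukhateb, Brunel and Stromme \cite{bbs} recently obtained the rate $1/k$ in CAT(1) balls of radius below $\pi/2$. These results do not cover the two metrics of \cite{source}, neither of which is geodesic. Closer to our setting is the theory of operator means. Lim and P\'alfia \cite{lim} proved a strong law for the Karcher mean in the Thompson metric. L\'eka and P\'alfia \cite{leka1,leka2} proved strong laws for stochastic resolvent iterations that converge to generalized Karcher means, a family containing the Stein mean. These strong laws come without rates.

Stochastic approximation is a second source of results. It is classical that steps of size $1/k$ lead to three local regimes, depending on the slope of the mean field at its root \cite{major}, and that averaging the iterates restores the optimal rate \cite{ruppert,polyak,bach}. Riemannian versions appear in \cite{arnaudon,tripuraneni}. They work in a bounded region, or assume strong convexity or a rate for the iterates. The Stein objective grows only linearly along geodesics, so it is not globally strongly convex. Moreover, an analysis in the Riemannian norm does not show how the error in the operator norm depends on $n$.

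The {\bf main contribution} of this paper is a sharp replacement for \cite[Proposition 3]{source}, for both recursions.
{\bf (i)} On the sphere, we prove claim (a) assuming only finite variance, and we find the exact worst-case variance at every sample size (Proposition \ref{p:sphere}).
{\bf (ii)} On $\SPD(n)$, we prove global, dimension-free, finite-sample bounds and matching lower bounds on the rate (Proposition \ref{p:rate}). For bounded data and fixed accuracy in the Thompson metric, $O(\log n)$ samples suffice.
{\bf (iii)} We show that a cascade of two Stein recursions is asymptotically efficient for every distribution, with a dimension-free bound on the remainder (Proposition \ref{p:cascade}).
Our lower bounds show that claim (b) fails, whether it is read in the sense of numerical analysis or only as a mean squared error of $o(1/k)$. All proofs are in the supplement that follows the conclusions.

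\section{Preliminaries: Two Metrics and Their Means}

This section fixes the notation and collects the basic properties of the two means. Samples are always i.i.d., and weights $w_k$ are deterministic numbers in $(0,1)$. The variance of a random point $Y$ is $\Var(Y)=\inf_a\E\,\mathrm{dist}^2(Y,a)$, where the distance is $d$ for matrices and $d_S$ on the sphere, as defined below.

\paragraph{Distances on $\SPD(n)$:} We write $\preceq$ for the Loewner order, $\|\cdot\|_p$ for the Schatten norms, $\ip{U}{V}=\operatorname{tr}(UV)$, and $V_+$ for the positive part of a symmetric matrix. If $\ell_1,\dots,\ell_n$ are the logarithms of the eigenvalues of $A^{-1}B$, then
\[
d^2(A,B)=\log\det\tfrac{A+B}{2}-\tfrac12\log\det(AB)=\sum_i\log\cosh(\ell_i/2),\qquad \delta_p(A,B)=\|(\ell_i)_i\|_p .
\]
Here $d$ is the Stein metric \cite{sra}, $\delta_2$ is the affine invariant Riemannian metric and $\delta_\infty$ is the Thompson metric. Note that $d^2\le\delta_2^2/8$.

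\paragraph{The FM on the sphere:} Let $\HH$ be the set of nonnegative unit vectors in $L^2(\mathbb{R}^n)$, and let $d_S^2(x,y)=-\log\ip{x}{y}^2\in[0,\infty]$. Let $\Phi(A)\in\HH$ be the normalized centered Gaussian density with covariance $A$. Then $\Phi$ is an isometry from $d$ to $d_S$ \cite[Proposition 1]{source}.

\begin{lemma}\label{l:sphere}
A random point $x\in\HH$ of finite variance has a unique FM $m^*$. It is the only point of $\HH$ such that $\ip{x}{m^*}>0$ almost surely and
\begin{equation}\label{e:foc}
\E\,\frac{\ip{x}{h}}{\ip{x}{m^*}}=\ip{m^*}{h}\qquad\text{for all }h\in L^2 .
\end{equation}
\end{lemma}

The recursion analyzed in \cite{source} is
\begin{equation}\label{e:srec}
m_1=x_1,\qquad m_k=\argmin_{m\in\HH}\ (1-w_k)\,d_S^2(m,m_{k-1})+w_k\,d_S^2(m,x_k).
\end{equation}

\paragraph{The Stein mean on $\SPD(n)$:} Let $A\har B=2(A^{-1}+B^{-1})^{-1}$, and let $A\diamond_w X$ be the minimizer of $(1-w)d^2(\cdot,A)+w\,d^2(\cdot,X)$. The recursion of \cite{salehian}, which is the one used on matrices in \cite{source}, is
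\begin{equation}\label{e:mrec}
M_k=M_{k-1}\diamond_{w_k}X_k .
\end{equation}
The next lemma collects standard facts \cite{chebbi,sra,palfia,leka1}. We include a short proof for completeness.

\begin{lemma}\label{l:stein}
{\bf (a)} For any random $X\in\SPD(n)$, the equation $M=\E[M\har X]$ has a unique solution $M^*=M^*(X)$, the Stein mean. It commutes with congruences and with inversion, and it is the unique FM if $\Var(X)<\infty$.
{\bf (b)} If $X\preceq cX'$ almost surely, then $M^*(X)\preceq cM^*(X')$. In particular, $\delta_\infty(A\diamond_wX,A'\diamond_wX)\le\delta_\infty(A,A')$.
{\bf (c)} $(A\diamond_wX)^{\pm1}\preceq(1-w)A^{\pm1}+wX^{\pm1}$.
{\bf (d)} If $w\le1/6$, then $\delta_\infty(A\diamond_wX,A)\le4w$.
\end{lemma}

\paragraph{A moment inequality:} Fix $2\le p<\infty$ and put $\tn{Y}=(\E\|Y\|_p^p)^{1/p}$. We use the following result of Ricard and Xu \cite{ricard}, in the form given in \cite[Proposition 4.3]{huang}. For random matrices $Y,Y'$ of the same size,
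\begin{equation}\label{e:smooth}
\E[Y'\mid Y]=0\quad\Longrightarrow\quad\tn{Y+Y'}^2\le\tn{Y}^2+(p-1)\tn{Y'}^2 .
\end{equation}

\section{The exact worst-case variance on the Hilbert sphere}

We begin with \eqref{e:srec}, since this is the recursion to which \cite[Proposition 3]{source} refers.

\paragraph{Key Observation.} Project the sphere from its center onto the tangent plane at a point $z$. In this (gnomonic) chart, one step of \eqref{e:srec} lands at least as close to $z$ as the Euclidean weighted average does.

\begin{definition}
For $x,z\in\HH$ with $\ip{x}{z}>0$, let $P_z(x)=x/\ip{x}{z}-z$. Then $P_z(x)\perp z$, its norm is the tangent of the angle between $x$ and $z$, and $1+\|P_z(x)\|^2=\exp d_S^2(x,z)$.
\end{definition}

\begin{proposition}\label{p:step}
Let $m$ minimize $(1-w)d_S^2(\cdot,y)+w\,d_S^2(\cdot,x)$ on $\HH$. For every $z\in\HH$ with $\ip{x}{z},\ip{y}{z}>0$,
\[
\|P_z(m)\|\le\|(1-w)P_z(y)+wP_z(x)\| .
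\]
\end{proposition}

\paragraph{Convergence analysis on the sphere.} By \eqref{e:foc}, the vector $P_{m^*}(x)$ is centered. Put $\tau^2=\E\|P_{m^*}(x)\|^2$. The Euclidean computation of the variance of an average now gives an upper bound, and this bound cannot be improved.

\begin{proposition}\label{p:sphere}
Let $x\in\HH$ have finite variance, and let $w_k=1/k$.
\begin{enumerate}
\item[\bf (a)] $m_k\to m^*$ almost surely, and $\E\,d_S^2(m_k,m^*)\to0$.
\item[\bf (b)] For every $k\ge1$,
\[
\Var(m_k)\le\E\,d_S^2(m_k,m^*)\le\log\E\exp d_S^2(m_k,m^*)\le\log\Big(1+\frac{\tau^2}{k}\Big).
\]
\item[\bf (c)] For every $k\ge1$ and $\tau\in(0,\infty)$, the supremum of $\Var(m_k)$ over all laws with this value of $\tau$ equals $\log(1+\tau^2/k)$.
\item[\bf (d)] If $x$ is not almost surely constant and its support has finite $d_S$-diameter, then $\liminf_k k\,\E\,d_S^2(m_k,m^*)>0$.
\end{enumerate}
\end{proposition}

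Part (b) is the counterpart of Sturm's inequality for $d_S$. It needs no bound on the radius of the support, and samples may be orthogonal to one another.

\section{The exact rate on $\SPD(n)$, and an efficient estimator}

\paragraph{Why is a separate analysis needed?} The set $\Phi(\SPD(n))$ is not closed under \eqref{e:srec}. By \eqref{e:foc}, the mean of $\Phi(A)$ and $\Phi(B)$ is a mixture of two Gaussian densities, and this is not Gaussian when $A\ne B$. So $m_k\ne\Phi(M_k)$ in general. We will see that the two sequences can even converge at different rates.

\begin{definition}\label{d:main}
Write $\widetilde A=(M^*)^{-1/2}A(M^*)^{-1/2}$ and $Z(A)=(A-I)(A+I)^{-1}=I\har A-I$. Let $T=Z(\widetilde X)$ and $T_k=Z(\widetilde X_k)$, so that $\E T=0$ and $\|T\|_\infty<1$. On symmetric matrices define
\[
\Psi(V)=\E[TVT],\qquad H=\Id-\Psi,\qquad \lambda_p=1-\|\Psi\|_{p\to p},\qquad\lambda=\lambda_2 .
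\]
Let $\Delta_p(A)=\|\exp|\log\widetilde A|-I\|_p$, which is at least $\delta_p(A,M^*)$. Let $\sigma_p=\tn{T}$ and $\kappa_p=(\E\Delta_p(X)^p)^{1/p}$. Finally, for $t\ge1$, let
\[
r_\lambda(t)=t^{-2\lambda}\Big(1+\int_1^ts^{2\lambda-2}\,ds\Big),\quad\text{so that as }t\to\infty,\quad
r_\lambda(t)\asymp\begin{cases}1/t,&\lambda>1/2,\\ (\log t)/t,&\lambda=1/2,\\ t^{-2\lambda},&\lambda<1/2.\end{cases}
\]
\end{definition}

\begin{lemma}\label{l:gap}
For every law and every $p\ge2$, we have $1\ge\lambda_p\ge\lambda_\infty=1-\|\E T^2\|_\infty>0$. Also, $H$ is self-adjoint and $\lambda$ is its smallest eigenvalue.
\end{lemma}

\paragraph{Proposed Idea.} The harmonic mean is concave, so it lies below its tangent at $M^*$ everywhere. This bounds $M_k$ from above by a {\it linear} recursion, with no remainder term. Since the update commutes with inversion, a second linear recursion bounds $M_k^{-1}$. Order sandwiches have been used for cone-monotone stochastic approximation and $Q$-learning \cite{wainwright,li}, and our use of \eqref{e:smooth} follows \cite{huang}. The new ingredient is the comparison \eqref{e:sandwich} for the Stein update. It holds on the whole cone and yet keeps the exact local exponent $\lambda$.

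\begin{proposition}\label{p:sandwich}
Run \eqref{e:mrec} from time $j$, with $M_j$ independent of the later samples and $w_k\le1/6$ for $k>j$. Let $L_k^\pm(V)=(I\pm T_k)V(I\pm T_k)-V$, and define
\begin{equation}\label{e:lin}
Y_j^\pm=(\widetilde M_j^{\pm1}-I)_+,\qquad(\Id-w_kL_k^\pm)\,Y_k^\pm=(1-w_k)Y_{k-1}^\pm\pm2w_kT_k .
\end{equation}
{\bf (a)} For every realization of the samples and every $k\ge j$,
\begin{equation}\label{e:sandwich}
\widetilde M_k\preceq I+Y_k^+,\qquad\widetilde M_k^{-1}\preceq I+Y_k^- .
\end{equation}
{\bf (b)} Let $2\le p<\infty$, $D=(\E\Delta_p(M_j)^p)^{1/p}$ and $\pi_{i,k}=\exp\sum_{l=i+1}^k(180pw_l^2-2\lambda_pw_l)$. Then each of $\tn{Y_k^+}^2$, $\tn{Y_k^-}^2$ and $\frac12(\E\Delta_p(M_k)^p)^{2/p}$ is at most
\begin{equation}\label{e:moment}
\pi_{j,k}D^2+32p\,\sigma_p^2\sum_{i=j+1}^kw_i^2\,\pi_{i,k}.
\end{equation}
\end{proposition}

\paragraph{Convergence analysis on $\SPD(n)$.} We call the law of $X$ {\it non-degenerate} if $\Prob(\ip{T}{U}\ne0)>0$ for some $U$ with $HU=\lambda U$. This holds for every law with a density, and for every law other than a point mass when $n=1$.

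\begin{proposition}\label{p:rate}
Let $M_1=X_1$ and $w_k=1/k$.
\begin{enumerate}
\item[\bf (a)] If $\Var(X)<\infty$, then $\E\,d^2(M_k,M^*)\to0$.
\item[\bf (b)] For $2\le p<\infty$ and $k\ge j_p:=\lceil180p\rceil$,
\[
\big(\E\,\delta_p(M_k,M^*)^p\big)^{2/p}\le6\,\kappa_p^2\;r_{\lambda_p}(k/j_p).
\]
In particular, $\Var(M_k)\le\E\,d^2(M_k,M^*)\le\frac34\kappa_2^2\,r_\lambda(k/360)$ for $k\ge360$.
\item[\bf (c)] Suppose $\delta_\infty(X,M^*)\le R$ almost surely. Let $\varepsilon\in(0,1)$, $p=\max\{2,\log(n/\varepsilon)\}$, $\gamma=\cosh^{-2}(R/2)$ and $k\ge j_p$. With probability at least $1-\varepsilon$,
\[
\delta_\infty(M_k,M^*)\le7(e^R-1)\,r_\gamma(k/j_p)^{1/2}.
\]
\item[\bf (d)] For every law other than a point mass, $\liminf_kk\Var(M_k)>0$. For every non-degenerate law, $\liminf_k\Var(M_k)/r_\lambda(k)>0$.
\end{enumerate}
Hence, for every non-degenerate law with $\E(\|X\|_2^2+\|X^{-1}\|_2^2)<\infty$,
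\[
\Var(M_k)\asymp\E\,d^2(M_k,M^*)\asymp r_\lambda(k).
\]
\end{proposition}

\paragraph{Can the slow regime be avoided?} It can, with one more update per sample. We run \eqref{e:mrec} with larger weights and feed its output to a second copy. This is the averaging idea of Ruppert and Polyak \cite{ruppert,polyak}, with the average itself computed by the Stein update. Fix $2\le p<\infty$ and any $M_0\in\SPD(n)$, and set
\begin{equation}\label{e:cascade}
w_k=\frac{k^{-2/3}}{27\sqrt p},\qquad M_k=M_{k-1}\diamond_{w_k}X_k,\qquad N_1=M_1,\qquad N_k=N_{k-1}\diamond_{1/k}M_k .
\end{equation}
The scheme uses no projection and no information about the law of $X$.

\begin{proposition}\label{p:cascade}
There is an absolute constant $C$ such that the following hold for every $n$, every law on $\SPD(n)$ and every $k\ge1$.
\begin{enumerate}
\item[\bf (a)] With $G_k=\frac2k\sum_{i\le k}H^{-1}T_i$,
\[
\tn{\log\widetilde N_k-G_k}\le\frac{C\,p\,(\sigma_p+\Delta_p(M_0))}{\lambda_p^2\,k^{2/3}} .
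\]
\item[\bf (b)] If $p=\max\{2,\log(n/\varepsilon)\}$, then with probability at least $1-\varepsilon$,
\[
\delta_\infty(N_k,M^*)\le\frac{2e}{\lambda_\infty}\sqrt{\frac pk}+\frac{C\,p\,e^{\delta_\infty(M_0,M^*)}}{\lambda_\infty^2\,k^{2/3}} .
\]
\item[\bf (c)] $\sqrt k\log\widetilde N_k$ converges in law to the centered Gaussian with the covariance of $2H^{-1}T$, and $k\,\E\,d^2(N_k,M^*)\to\frac12\E\|H^{-1}T\|_2^2$. Moreover, $2H^{-1}T$ is the efficient influence function of the Stein mean in the model of all laws, in the chart $A\mapsto\log\widetilde A$. So $N_k$ is asymptotically efficient in the sense of \cite[Section 25.3]{vdv}.
\end{enumerate}
\end{proposition}

\section{Examples}

We use the results above to answer two practical questions: {\bf (1)} How widely must the data be spread before the usual recursion slows down? {\bf (2)} How accurate is a moving average with a constant weight?

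\paragraph{Two-point data.} Let $X$ equal $sI$ or $s^{-1}I$ with equal probability, where $s>1$. Then $M^*=I$ and $T=\pm tI$ with $t=(s-1)/(s+1)$. So $H=\lambda\,\Id$ with $\lambda=4s/(s+1)^2$, and the law is non-degenerate. The table gives the exact order of the mean squared error of each estimator. The sphere recursion is run on the samples $\Phi(X_k)$ and is compared with its own limit $m^*$.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$s$&$\lambda$&sphere $m_k$&matrix $M_k$ ($w_k=1/k$)&cascade $N_k$\\
\midrule
$3$&$0.75$&$1/k$&$1/k$&$1/k$\\
$3+2\sqrt2$&$0.5$&$1/k$&$(\log k)/k$&$1/k$\\
$9$&$0.36$&$1/k$&$k^{-0.72}$&$1/k$\\
$99$&$0.0396$&$1/k$&$k^{-0.0792}$&$1/k$\\
\bottomrule
\end{tabular}
\end{center}

In general, $\delta_\infty(X,M^*)\le R$ gives $\lambda\ge\cosh^{-2}(R/2)$ by Lemma \ref{l:gap}. So the rate $1/k$ holds for all such laws if and only if $R<\log(3+2\sqrt2)$.

\paragraph{Moving averages.} The recurrent unit of \cite{source} uses constant weights. For i.i.d.\ inputs, a fixed $M_0$ and $w_k=w\le\lambda_p/(180p)$, we have $\pi_{i,k}\le e^{-\lambda_pw(k-i)}$. Summing the geometric series in \eqref{e:moment} gives
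\[
\big(\E\,\delta_p(M_k,M^*)^p\big)^{2/p}\le2e^{-\lambda_pwk}\Delta_p(M_0)^2+128\,p\,\sigma_p^2\,w/\lambda_p .
\]

\section{Conclusions}

The two recursive Stein means behave differently. On the Hilbert sphere, the recursion is dominated by a Euclidean average, and its worst-case variance is $\log(1+\tau^2/k)$. On $\SPD(n)$, the rate is set by a spectral gap and can be an arbitrarily small power of $1/k$, even for data with two values. Stacking two recursions removes this loss for every distribution. Two cases are left open. For degenerate laws with $\lambda\le1/2$, our lower bound $1/k$ does not match the upper bound $r_\lambda(k)$. We also do not treat dependent inputs, such as the hidden states of a trained network.

\appendix
\section{Supplement: proofs for the Hilbert sphere}

\begin{proof}[Proof of Lemma \ref{l:sphere}]
Consider $m\mapsto-2\E\log\ip{x}{m}$ on the weakly compact convex set $\{m\ge0:\|m\|\le1\}$. It is nonnegative, convex, somewhere finite and, by Fatou's lemma, lower semicontinuous. So it has a minimizer $m^*$. By scaling, every minimizer has norm one. The midpoint of two distinct minimizers would be a minimizer of smaller norm, so $m^*$ is unique.

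Put $s=\ip{x}{m^*}$, which is positive almost surely. For $h\ge0$ and $t>0$, comparison with $(m^*+th)/\|m^*+th\|$ gives $\E\log(1+t\ip{x}{h}/s)\le\log\|m^*+th\|$. Divide by $t$ and let $t\downarrow0$. Fatou's lemma gives $\E[\ip{x}{h}/s]\le\ip{m^*}{h}$. Hence $h\mapsto\E[\ip{x}{h}/s]$ is a bounded functional, represented by some $g$ with $0\le g\le m^*$ and $\ip{g}{m^*}=1$. Then $\|m^*-g\|^2\le\ip{m^*-g}{m^*}=0$, which is \eqref{e:foc}.

Conversely, if $z\in\HH$ satisfies \eqref{e:foc}, Jensen's inequality gives $\E\log(\ip{x}{m^*}/\ip{x}{z})\le\log\ip{z}{m^*}\le0$. So $z$ is a minimizer, and $z=m^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:step}]
Let $a=\ip{m}{y}$ and $b=\ip{m}{x}$. Lemma \ref{l:sphere}, applied to a two-point law, gives $a,b>0$ and
\begin{equation}\label{e:two}
m=\frac{1-w}{a}\,y+\frac wb\,x .
\end{equation}
Take the inner product with $z$ and use the convexity of $t\mapsto1/t$. With $v=(1-w)P_z(y)+wP_z(x)$, we get
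\[
\frac1{\ip{m}{z}}\le(1-w)\frac{a}{\ip{y}{z}}+w\frac{b}{\ip{x}{z}}=\ip{m}{z+v}\le\sqrt{1+\|v\|^2}.
\]
The left side equals $\sqrt{1+\|P_z(m)\|^2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sphere}]
Write $u_k=P_{m^*}(x_k)$, $s_k=\ip{x_k}{m^*}$, $c_k=\ip{m_k}{m^*}$, $a_k=\ip{m_k}{m_{k-1}}$, $b_k=\ip{m_k}{x_k}$ and $q_k=\ip{m_{k-1}}{x_k}$.

{\bf (a)} Pair \eqref{e:two} with $m^*$ and use $a_k\le1$. This gives $kc_k\ge(k-1)c_{k-1}+s_k/b_k$, so
\begin{equation}\label{e:ck}
c_k\ge\frac1k\sum_{i\le k}\frac{s_i}{b_i}.
\end{equation}
Pairing \eqref{e:two} with $m_{k-1}$ gives $(1-w_k)/a_k\le a_k\le1$. Pairing it with $x_k$ then gives $w_k/b_k\le b_k\le q_k+w_k/b_k$. Hence $b_k\le q_k+\sqrt{w_k}$.

Fix $\varepsilon\in(0,1)$. For $i\ge\varepsilon^{-4}$ we have $s_i/b_i\ge\zeta_i:=s_i/(q_i+\varepsilon^2)$. Let $\E_i$ denote expectation given $x_1,\dots,x_{i-1}$. By \eqref{e:foc}, $\E_i[q_i/s_i]=c_{i-1}\le1$. The Cauchy--Schwarz inequality gives
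\[
\E_i\zeta_i\ge\frac{\Prob(s_1\ge\varepsilon)^2}{\E_i[\zeta_i^{-1}\mathbf 1_{s_i\ge\varepsilon}]}\ge\frac{\Prob(s_1\ge\varepsilon)^2}{1+\varepsilon}
\]
whenever $\Prob(s_1\ge\varepsilon)>0$. The $\zeta_i$ are bounded, so the averages of $\zeta_i-\E_i\zeta_i$ tend to zero almost surely. Thus $\liminf c_k\ge\Prob(s_1\ge\varepsilon)^2/(1+\varepsilon)$. Letting $\varepsilon\downarrow0$ shows that $c_k\to1$ almost surely.

Since $b_i\le1$, \eqref{e:ck} and Jensen's inequality give $d_S^2(m_k,m^*)\le\frac1k\sum_{i\le k}d_S^2(x_i,m^*)$. These averages are uniformly integrable, so $\E\,d_S^2(m_k,m^*)\to0$.

{\bf (b)} We may assume $\tau<\infty$. The vector $u_k$ is centered and independent of $m_{k-1}$. So Proposition \ref{p:step} gives
\[
\E\|P_{m^*}(m_k)\|^2\le(1-1/k)^2\,\E\|P_{m^*}(m_{k-1})\|^2+\tau^2/k^2 .
\]
By induction, $\E\|P_{m^*}(m_k)\|^2\le\tau^2/k$. This is the last inequality in (b). The other two are the definition of the variance and Jensen's inequality.

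{\bf (c)} Take an integer $N>1+\tau^2$ and orthonormal $e_0,\dots,e_N\in\HH$. Define $\beta\in(0,1)$ by $\beta+(1-\beta)/N=1/(1+\tau^2)$. Let $x$ be uniform on the $N$ points $\sqrt\beta\,e_0+\sqrt{1-\beta}\,e_i$, $i\ge1$. A sum $S$ of $l$ distinct such points has $\|S\|^2=l(1+(l-1)\beta)$, and $S/\|S\|$ has inner product $\|S\|/l$ with each summand. Taking $l=N$, we see from \eqref{e:foc} that $m^*$ is the normalized sum of all the points. Also $\ip{x}{m^*}^2=1/(1+\tau^2)$, so the law has the required $\tau$.

If $x_1,\dots,x_k$ are distinct, then $m_k=S_k/\|S_k\|$ with $S_k=x_1+\dots+x_k$. Indeed, assume this for $k-1$ and try $m=S_k/\|S_k\|$ in \eqref{e:two}. The two terms on the right become $S_{k-1}/\|S_k\|$ and $x_k/\|S_k\|$. So \eqref{e:two} holds, and $m=m_k$ by Lemma \ref{l:sphere}.

Let $m_k'$ come from an independent run, and let $N\to\infty$. With probability tending to one, all $2k$ samples are distinct. In that case $\ip{m_k}{m_k'}=k\beta/(1+(k-1)\beta)$, which tends to $k/(k+\tau^2)$. By Jensen's inequality,
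\[
\Var(m_k)\ge-\log\|\E m_k\|^2=-\log\E\ip{m_k}{m_k'}\longrightarrow\log(1+\tau^2/k).
\]

{\bf (d)} All inner products within the support are at least some $\beta>0$. By \eqref{e:two}, $m_k$ is a nonnegative combination of samples. Its coefficients sum to at least one, since $\|m_k\|=1$. So $a_k,b_k\ge\beta$, and $s_k\ge\beta$ by \eqref{e:foc}. In particular $0<\tau<\infty$.

Write $w=1/k$ and $f_k=m_k-m^*$. The component of $m_k$ orthogonal to $m_{k-1}$ has norm at most $w/\beta$, so $a_k=1-O(w^2)$. Thus $m_k-m_{k-1}=w(x_k/b_k-m_{k-1})+O(w^2)$, and $b_k=s_k+O(\|f_{k-1}\|+w)$. Therefore
\[
f_k=f_{k-1}+wu_k+O(w\|f_{k-1}\|+w^2),
\]
with constants depending only on $\beta$. Using $\|y+z\|^2\ge(1-w)\|y\|^2-\|z\|^2/w$, we get for large $k$
\[
\E\|f_k\|^2\ge(1-C/k)\,\E\|f_{k-1}\|^2+\tau^2/(2k^2).
\]
Iterating from $\lfloor k/2\rfloor$ to $k$ gives $\E\|f_k\|^2\ge c/k$ with $c>0$. Finally, $d_S^2(m_k,m^*)=-2\log c_k\ge2(1-c_k)=\|f_k\|^2$.
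\end{proof}

\section{Supplement: upper bounds on $\SPD(n)$}

\begin{proof}[Proof of Lemma \ref{l:stein}]
The map $\Gamma(M)=\E[M\har X]$ is order preserving, and it is continuous because $0\preceq M\har X\preceq2M$. By dominated convergence, $\Gamma(cI)/c$ tends to $0$ as $c\to\infty$ and to $2I$ as $c\to0$. So $\Gamma$ maps some order interval $[c^{-1}I,cI]$ to itself, and Brouwer's theorem gives a fixed point.

Let $M,M'$ be fixed points for $X,X'$, where $X\preceq cX'$. Let $t$ be the least number with $M\preceq tM'$. If $t>c$, then
\[
M\preceq\E[(tM')\har(cX')]\prec\E[(tM')\har(tX')]=tM',
\]
which contradicts minimality. This proves (b), and the case $X=X'$, $c=1$ proves uniqueness.

The equation is invariant under congruence. It is equivalent to $\E Z(M^{-1/2}XM^{-1/2})=0$, and $Z(A^{-1})=-Z(A)$, so it is also invariant under inversion. The gradient of $d^2(\cdot,X)$ at $M$ is
\[
(M+X)^{-1}-\tfrac12M^{-1}=\tfrac12M^{-1}(M-M\har X)M^{-1},
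\]
which is locally bounded uniformly in $X$. If $\Var(X)<\infty$, then $\E\,d^2(\cdot,X)$ is therefore finite and differentiable. It is coercive by Fatou's lemma. So it has a minimizer, and every minimizer solves the equation. This proves (a).

In particular, $M=A\diamond_wX$ satisfies $M=(1-w)\,M\har A+w\,M\har X$. Since $M\har A\preceq(M+A)/2$,
\begin{equation}\label{e:basic}
(1+w)M\preceq(1-w)A+2w\,M\har X .
\end{equation}
Inserting $M\har X\preceq(M+X)/2$ gives $M\preceq(1-w)A+wX$. Inserting $M\har X\preceq2M$ gives $(1-3w)M\preceq(1-w)A$, so $M\preceq(1+4w)A$ when $w\le1/6$. Inversion completes (c) and (d).
\end{proof}

By invariance under congruence, {\it we assume from now on that $M^*=I$}.

\begin{proof}[Proof of Lemma \ref{l:gap}]
Let $\rho=\|\E T^2\|_\infty$. Then $\rho<1$, since $T^2\prec I$. Let $V$ have eigenvalues $v_l$ and orthonormal eigenvectors $e_l$, and let $(f_i)$ be an orthonormal eigenbasis of $\Psi(V)$. The eigenvalues of $\Psi(V)$ are $\sum_la_{il}v_l$, where $a_{il}=\E(f_i^\top Te_l)^2$. The nonnegative matrix $(a_{il})$ has row and column sums at most $\rho$. So $\|\Psi\|_{p\to p}\le\rho$, with equality for $p=\infty$ at $V=I$.

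The map $\Psi$ is self-adjoint and preserves positive semidefiniteness. Splitting $V$ into positive and negative parts gives $|\ip{V}{\Psi V}|\le\ip{|V|}{\Psi|V|}$. So $\|\Psi\|_{2\to2}$ is the largest eigenvalue of $\Psi$.
\end{proof}

By Weyl's monotonicity theorem, $V\preceq Y$ implies $\|V_+\|_p\le\|Y\|_p$. Since $\Delta_p(A)^p=\|(A-I)_+\|_p^p+\|(A^{-1}-I)_+\|_p^p$, it follows that
\begin{equation}\label{e:weyl}
A^{\pm1}\preceq I+Y^\pm\quad\Longrightarrow\quad\Delta_p(A)^p\le\|Y^+\|_p^p+\|Y^-\|_p^p .
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:sandwich}]
{\bf (a)} We use the variational formula for the parallel sum \cite{anderson}. For symmetric $Q$, expanding both sides shows that
\[
QMQ+(I-Q)X(I-Q)-\tfrac12\,M\har X=W(M+X)W^\top,\qquad W=Q-X(M+X)^{-1}.
\]
Take $M=I+V$ and $Q=X(I+X)^{-1}=(I+T)/2$. Then $Q^2+(I-Q)X(I-Q)=Q$, so
\begin{equation}\label{e:tangent}
2\,M\har X\preceq2(I+T)+(I+T)V(I+T).
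\end{equation}
As $W=0$ at $V=0$, the two sides of \eqref{e:tangent} agree to first order in $V$.

Put $V_k=M_k-I$ and $w=w_k$. Inserting \eqref{e:tangent} in \eqref{e:basic} gives
\[
(\Id-wL_k^+)V_k\preceq(1-w)V_{k-1}+2wT_k .
\]
The map $K=\Id+L_k^+$ preserves the order and has norm at most $4$. Since $4w<1+w$, the inverse $(\Id-wL_k^+)^{-1}=\sum_{l\ge0}w^l(1+w)^{-l-1}K^l$ exists and preserves the order. By induction, $V_k\preceq Y_k^+$. The sequence $M_k^{-1}$ obeys \eqref{e:mrec} with samples $X_k^{-1}$, which replaces $T_k$ by $-T_k$. This gives the second inequality.

{\bf (b)} We may assume $D<\infty$. We treat the sign $+$ and drop it from the notation, as the other sign is identical. Let $y_k=\tn{Y_k}$, $J_k=Y_k-Y_{k-1}$ and $b=\sigma_p+2y_{k-1}$. We have $\|L_k\|_{p\to p}\le3$ and $(\Id-wL_k)J_k=w(2T_k-Y_{k-1}+L_kY_{k-1})$. Hence
\begin{equation}\label{e:incr}
\tn{J_k}\le4wb,\qquad J_k/w=-HY_{k-1}+\big[2T_k+(L_k-\Psi)Y_{k-1}\big]+L_kJ_k .
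\end{equation}
Since $\E T_k=0$, we have $\E L_k=\Psi$. So the bracket is centered given the past, and its $\tn{\cdot}$-norm is at most $2b$. Also $\|\Id-wH\|_{p\to p}\le1-\lambda_pw$. By \eqref{e:smooth},
\[
y_k\le\alpha+12w^2b,\qquad\text{where }\alpha^2=(1-\lambda_pw)^2y_{k-1}^2+4(p-1)w^2b^2 .
\]
Since $w\le1/6$, we have $\alpha\le b(1/2+\sqrt p/3)$. Squaring,
\[
y_k^2\le(1-\lambda_pw)^2y_{k-1}^2+(4p+12+8\sqrt p)\,w^2b^2 .
\]
Now $4p+12+8\sqrt p\le16p$, $b^2\le2\sigma_p^2+8y_{k-1}^2$ and $128e^{2\lambda_pw}\le128e^{1/3}<180$. Therefore
\[
y_k^2\le\exp(180pw^2-2\lambda_pw)\,y_{k-1}^2+32p\,\sigma_p^2w^2 .
\]
Iterating from $y_j\le D$ gives \eqref{e:moment}. The bound on $\Delta_p(M_k)$ follows from (a) and \eqref{e:weyl}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rate}(a)--(c)]
Lemma \ref{l:stein}(c) gives $M_j^{\pm1}\preceq I+\frac1j\sum_{i\le j}(X_i^{\pm1}-I)_+$ for every $j$. By \eqref{e:weyl} and convexity,
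\begin{equation}\label{e:burn}
\Delta_p(M_j)^p\le\frac1j\sum_{i\le j}\Delta_p(X_i)^p .
\end{equation}

{\bf (b)} Apply Proposition \ref{p:sandwich} with $j=j_p\ge360$. We have $D\le\kappa_p$ by \eqref{e:burn}, and $2\sigma_p\le\kappa_p$ because $2\tanh(|\ell|/2)\le e^{|\ell|}-1$. Since $\sum_{l>j}180p/l^2\le1$, we have $\pi_{i,k}\le e\,(\frac{i+1}{k+1})^{2\lambda_p}\le3(i/k)^{2\lambda_p}$ for $j\le i\le k$. As $\lambda_p\le1$, comparing the sum with an integral gives
\[
(\E\Delta_p(M_k)^p)^{2/p}\le\kappa_p^2\Big(\frac jk\Big)^{2\lambda_p}\Big(6+\frac{48p}{j}\int_1^{k/j}s^{2\lambda_p-2}ds\Big)\le6\kappa_p^2\,r_{\lambda_p}(k/j).
\]

{\bf (c)} Here $\|T\|_\infty\le\tanh(R/2)$, so $\lambda_p\ge\gamma$. The function $r_\lambda(t)=t^{-2\lambda}+\int_1^t(s/t)^{2\lambda}s^{-2}ds$ is nonincreasing in $\lambda$. Also $\kappa_p\le n^{1/p}(e^R-1)$. Apply Markov's inequality to (b), and note that $\sqrt6\,(n/\varepsilon)^{1/p}\le\sqrt6\,e<7$.

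{\bf (a)} Let $\mathcal F$ be generated by the first $360$ samples. Apply Proposition \ref{p:sandwich} conditionally on $\mathcal F$, with $j=360$. For every law and every fixed $p$, the same summation and the bound $\sigma_p^2\le n$ give
\begin{equation}\label{e:cond}
\E[\Delta_p(M_k)^p\mid\mathcal F]^{2/p}\le C_{p,n}\,(1+\Delta_p(M_{360}))^2\,r_{\lambda_p}(k),\qquad k\ge360 .
\end{equation}
From $|t|-\log2\le\log\cosh t\le|t|$ we get
\[
\tfrac2n\,d^2(A,I)\le\log(1+\Delta_2(A))\le2d^2(A,I)+\log(4\sqrt n).
\]
So $\log(1+\Delta_2(M_{360}))$ is integrable, by \eqref{e:burn}. By \eqref{e:cond} and Jensen's inequality,
\[
\E\,d^2(M_k,I)\le\tfrac n2\,\E\log\big(1+C\,r_\lambda(k)^{1/2}(1+\Delta_2(M_{360}))\big).
\]
The right side tends to zero by dominated convergence.
\end{proof}

\section{Supplement: lower bounds on $\SPD(n)$}

\begin{proof}[Proof of Proposition \ref{p:rate}(d)]
We show that $M_k$ stays correlated with each earlier sample, and then sum the squared correlations. Let $HU=\nu U$ with $\|U\|_2=1$ and $v:=\E\ip{T}{U}^2>0$. Such an eigenvector exists unless the law is a point mass, and $0<\nu<2$. Put $\xi_j=\ip{T_j}{U}$ and $\varphi(M)=\ip{Z(M)}{U}$.

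{\it Step 1: reduction to a real variable.} Let $h=\delta_\infty(M,A)$. Then $I+M\preceq e^h(I+A)$, so $(I+A)^{-1}-(I+M)^{-1}\preceq(1-e^{-h})I$, and the same holds with $A$ and $M$ exchanged. Since $Z(M)=I-2(I+M)^{-1}$ and $d^2(M,A)\ge\log\cosh(h/2)$,
\begin{equation}\label{e:lip}
|\varphi(M)-\varphi(A)|\le2\sqrt n\min\{h,1\}\le C_n\,d(M,A).
\end{equation}
It therefore suffices to bound the ordinary variance of $\varphi(M_k)$ from below. This variance is at least $\E\Var(\varphi(M_k)\mid\mathcal F)$. By Fatou's lemma, we may condition on $\mathcal F$. So from now on $M_{360}$ is deterministic and $j>360$. The constants $c,C>0$ may depend on $n$, $M_{360}$ and the law. Applying \eqref{e:cond} with $p=2$, and then with a large $p$ and $\lambda_p\ge\lambda_\infty>0$, gives
\begin{equation}\label{e:apriori}
\E\,\delta_\infty(M_i,I)^2\le Cr_\lambda(i),\qquad\Prob\big(\delta_\infty(M_i,I)>\tfrac12\big)\le Ci^{-2}.
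\end{equation}

{\it Step 2: smoothness of the update.} For scalars, $y=1\diamond_wx$ is determined by $u=wt+(1-w)tu^2$, where $u=Z(y)$ and $t=Z(x)$. By uniqueness and congruence invariance, $M\diamond_wX=M^{1/2}F_w(S)M^{1/2}$ for $w\le1/6$, where
\[
S=I-2M^{1/2}(M+X)^{-1}M^{1/2},\qquad F_w(t)=\frac{1+u}{1-u},\qquad u=\frac{2wt}{1+\sqrt{1-4w(1-w)t^2}} .
\]
The function $F_w(t)$ is jointly analytic on a complex neighborhood of $[0,1/6]\times\{|t|\le1\}$, and $F_w(t)=1+2wt+O(w^2)$. Let $\mathcal N$ be the compact convex set $\{M:\delta_\infty(M,I)\le1\}$. We have $\|S\|_\infty\le1$ and $\|(M+X)^{-1}\|_\infty\le\|M^{-1}\|_\infty$. So each derivative of $(w,M)\mapsto M\diamond_wX$ is bounded on $[0,1/6]\times\mathcal N$, uniformly in $X$. The derivative in $w$ at $w=0$ is $2(M\har X-M)$.

Define $q_w$ by
\begin{equation}\label{e:q}
\E\,\varphi(M\diamond_wX)=(1-\nu w)\varphi(M)+w\,q_w(M).
\end{equation}
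By \eqref{e:lip} and Lemma \ref{l:stein}(d), $|q_w|\le C$ on all of $\SPD(n)$. By the previous paragraph, $q$ extends smoothly to $[0,1/6]\times\mathcal N$, with
\[
q_0(M)=\mathrm D\varphi(M)\big[2\E(M\har X)-2M\big]+\nu\varphi(M).
\]
The field $2\E(M\har X)-2M$ vanishes at $I$. By first order equality in \eqref{e:tangent}, its derivative there is $-H$. Since $\mathrm D\varphi(I)[V]=\frac12\ip{V}{U}$ and $HU=\nu U$, we get $\mathrm Dq_0(I)=0$. Hence
\begin{equation}\label{e:dq}
\|\mathrm Dq_w(M)\|\le C\big(w+\delta_\infty(M,I)\big)\qquad\text{on }\mathcal N .
\end{equation}

{\it Step 3: correlation with one sample.} Let $a_{j,k}=\E[\varphi(M_k)\xi_j]$. The variable $j(\varphi(M_j)-\varphi(M_{j-1}))-\xi_j$ is uniformly bounded. By Step 2, it is $O(1/j+\delta_\infty(M_{j-1},I))$ when $M_{j-1}\in\mathcal N$. As $\xi_j$ is centered and independent of $M_{j-1}$, \eqref{e:apriori} gives $ja_{j,j}\to v$. For $i>j$, \eqref{e:q} gives
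\[
a_{j,i}=(1-\nu/i)\,a_{j,i-1}+\epsilon_{j,i}/i,\qquad\epsilon_{j,i}=\E[q_{1/i}(M_{i-1})\xi_j].
\]
Let $(M_i')$ be the run in which $X_j$ alone is replaced by an independent copy. It has the same law as $(M_i)$ and is independent of $\xi_j$. So $|\epsilon_{j,i}|\le C\,\E|q_{1/i}(M_{i-1})-q_{1/i}(M'_{i-1})|$. By Lemma \ref{l:stein}(b) and (d), $\delta_\infty(M_{i-1},M'_{i-1})\le8/j$.

Put $\omega=\delta_\infty(M_{i-1},I)+\delta_\infty(M'_{i-1},I)$, and fix $\eta\in[0,1]$. If $\omega\le1$, integrating \eqref{e:dq} along the segment between the two matrices gives
\[
|q_{1/i}(M_{i-1})-q_{1/i}(M'_{i-1})|\le C\Big(\frac1i+\omega\Big)\min\Big\{\frac1j,\omega\Big\}\le\frac C{ij}+Cj^{\eta-1}\omega^{1+\eta}.
\]
The event $\omega>1$ has probability at most $C/(ij)$ by \eqref{e:apriori}, and $q$ is bounded. Thus $|\epsilon_{j,i}|\le C/(ij)+Cj^{\eta-1}r_\lambda(i)^{(1+\eta)/2}$. Let $\beta_{j,k}=\prod_{l=j+1}^k(1-\nu/l)$, so that $\beta_{j,k}\asymp(j/k)^\nu$ uniformly. Solving the recursion,
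\begin{equation}\label{e:err}
\Big|\frac{a_{j,k}}{\beta_{j,k}}-a_{j,j}\Big|\le C\sum_{i=j+1}^k\frac1i\Big(\frac ij\Big)^\nu\Big(\frac1{ij}+j^{\eta-1}r_\lambda(i)^{(1+\eta)/2}\Big).
\end{equation}

{\it Step 4: summation.} The variables $\xi_j/\sqrt v$ are centered and orthonormal. By Bessel's inequality, $\Var\varphi(M_k)\ge v^{-1}\sum_{360<j\le k}a_{j,k}^2$.

First take $\eta=0$ and $k/2\le j\le k$. The right side of \eqref{e:err} is $o(1/k)$, uniformly in $j$. So $a_{j,k}\ge c/k$ for large $k$, and $\Var\varphi(M_k)\ge c/k$. This proves the first claim, and also the second when $\lambda>1/2$.

Now let the law be non-degenerate with $\lambda\le1/2$. Choose $\nu=\lambda$ and $\eta=\lambda/2$. Since $r_\lambda(i)\le Ci^{-2\lambda}\log i$, the right side of \eqref{e:err} is at most
\[
Cj^{-1-\lambda}\sum_{i>j}i^{\lambda-2}+Cj^{-1-\lambda/2}\sum_{i>j}i^{-1-\lambda^2/2}\log i=o(1/j),
\]
uniformly in $k$. So there is $j_0$ such that $a_{j,k}\ge c\,j^{\lambda-1}k^{-\lambda}$ whenever $j_0\le j\le k$. Hence $\Var\varphi(M_k)\ge c\,k^{-2\lambda}\sum_{j=j_0}^kj^{2\lambda-2}\ge c\,r_\lambda(k)$ for large $k$.

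The final assertion of the proposition follows from (b) and (d), since its moment condition gives $\kappa_2<\infty$.
\end{proof}

\section{Supplement: the cascade}

\begin{proof}[Proof of Proposition \ref{p:cascade}]
Here $\lesssim$ hides absolute constants. We use Proposition \ref{p:sandwich} with $j=0$ and $D=\Delta_p(M_0)$, and we put $B=\sqrt p\,(\sigma_p+D)/\lambda_p$.

{\bf (a)} Since $\sum_kk^{-4/3}\le4$, we have $180p\sum_kw_k^2\le1$. So $\pi_{i,k}\le e\exp(-2\lambda_p(k-i)w_k)$. Split the sum in \eqref{e:moment} at $k/2$, and use $w_i\le2w_k$ for $i>k/2$. With $\theta=\lambda_pkw_k$, this gives
\[
\tn{Y_k^\pm}^2\lesssim(D^2+\sigma_p^2)e^{-\theta}+p\,\sigma_p^2w_k/\lambda_p\lesssim B^2k^{-2/3},
\]
where we used $e^{-\theta}\le\theta^{-2}$. Also $\tn{Y_0^\pm}\le B$.

We now sum the recursion, as in \cite{polyak}. Suppressing the superscripts $\pm$ on $Y$, $L$ and $J$, \eqref{e:incr} gives
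\[
H\sum_{i\le k}Y_i=\pm2\sum_{i\le k}T_i+\sum_{i\le k}(L_i-\Psi)Y_{i-1}+\sum_{i\le k}(L_i+H)J_i-\sum_{i\le k}\frac{J_i}{w_i}.
\]
The second sum on the right is a martingale. By \eqref{e:smooth}, its norm is $\lesssim\sqrt p\,Bk^{1/6}$. By \eqref{e:incr}, the third sum has norm $\lesssim B\sum_{i\le k}w_i\lesssim Bk^{1/3}$. The fourth sum equals
\[
\frac{Y_k}{w_k}-\frac{Y_0}{w_1}-\sum_{1\le i<k}\Big(\frac1{w_{i+1}}-\frac1{w_i}\Big)Y_i ,
\]
and $1/w_{i+1}-1/w_i\lesssim\sqrt p\,i^{-1/3}$, so its norm is $\lesssim\sqrt p\,Bk^{1/3}$. Since $\|H^{-1}\|_{p\to p}\le1/\lambda_p$, we conclude that
\[
\frac1k\sum_{i\le k}Y_i^\pm=\pm G_k+R_k^\pm,\qquad\tn{R_k^\pm}\lesssim\frac{\sqrt p\,B}{\lambda_pk^{2/3}} .
\]
By Lemma \ref{l:stein}(c) and \eqref{e:sandwich},
\[
\pm\log N_k\preceq N_k^{\pm1}-I\preceq\frac1k\sum_{i\le k}(M_i^{\pm1}-I)\preceq\pm G_k+R_k^\pm .
\]
Thus $-R_k^-\preceq\log N_k-G_k\preceq R_k^+$. Weyl's monotonicity theorem gives $\|\log N_k-G_k\|_p^p\le\|R_k^+\|_p^p+\|R_k^-\|_p^p$, which proves (a).

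{\bf (b)} By \eqref{e:smooth}, $\tn{G_k}\le2\sigma_p\sqrt{p/k}/\lambda_p$. We have $\lambda_p\ge\lambda_\infty$, $\sigma_p\le n^{1/p}$ and $\sigma_p+D\le n^{1/p}e^{\delta_\infty(M_0,I)}$. Combine these with (a), Markov's inequality and $(n/\varepsilon)^{1/p}\le e$.

{\bf (c)} By (a), $\sqrt k(\log N_k-G_k)\to0$ in $L^2$. The matrix $G_k$ is an average of bounded, centered, i.i.d.\ terms. This gives the Gaussian limit and the uniform integrability of $k\|\log N_k\|_2^2$. The limit of $k\,\E\,d^2(N_k,I)$ follows, because $d^2(A,I)\le\|\log A\|_2^2/8$ and the ratio of the two sides tends to one as $A\to I$.

For the influence function, let $g$ be bounded with $\E g(X)=0$, and multiply the law of $X$ by $1+tg$. The Stein mean $M(t)$ of the new law solves $\E[(1+tg(X))(M\har X-M)]=0$. At $(t,M)=(0,I)$, the left side has derivative $\E[g(X)T]$ in $t$ and $-H/2$ in $M$. By the implicit function theorem,
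\[
\frac{d}{dt}\Big|_{t=0}\log M(t)=\E\big[g(X)\,2H^{-1}T\big].
\]
The entries of $2H^{-1}T$ are themselves bounded and centered, so they lie in this tangent set. Hence $2H^{-1}T$ is the efficient influence function. An estimator that is asymptotically linear in the efficient influence function is asymptotically efficient \cite[Section 25.3]{vdv}, and (a) gives this linearity.
\end{proof}

\end{document}
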